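# Barycentric model aggregation in the Wasserstein space and an elementary approach to consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Androulakis, Papayiannis and Yannacopoulos for Wasserstein barycenters on the real line whose weights are fitted to data. The theorem follows from a deterministic error bound, obtained from the triangle inequality and one application of the parallelogram law. A second application of that law, with Fatou's lemma and the strong law of large numbers, gives the required convergence of the empirical quantile functions. Only finite second moments are assumed, and the optimal weights need not be unique.

## 1 Introduction

In many statistical problems, several sources each supply a probability distribution for the same quantity, and these must be merged into one model. The Wasserstein barycenter (Agueh and Carlier, 2011) does this for any given weights. When the target distribution can be sampled, one can choose the weights that bring the barycenter closest to the data. It is then natural to ask whether the fitted model approaches the best barycentric approximation of the target as the samples grow.

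Androulakis, Papayiannis and Yannacopoulos (2025), cited below as APY, proved that on the real line it does so almost surely, even when many weighting vectors are optimal. Their proof starts from the Glivenko–Cantelli theorem and the characterization of Wasserstein convergence by weak convergence and moments. It establishes convergence of Gram matrices, then $\Gamma$-convergence and equi-coercivity of the objectives, and then convergence of the weights. A description of the optimal weights through the kernel of the Gram matrix, followed by a subsequence argument, finally gives convergence of the barycenters.

The same minimization problem underlies the distributional synthetic controls of Gunsilius (2023), who obtains convergence in probability of the weights and treats the optimum as unique. Gunsilius et al. (2022) handle a multivariate version through uniform convergence of convex functions and the consistency theorem of Newey and McFadden (1994). Kurisu et al. (2025) adapt the M-estimation argument to non-unique weights in a related geodesic setting. Like APY, these works first establish convergence of the weights.

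The contribution of this paper is a proof that bypasses that step. We bound the error of the barycenter directly, by an inequality that holds for all minimizers at once, so non-uniqueness needs no separate treatment. The convergence of the weights and the $\Gamma$-convergence of the objectives follow as by-products. This recovers Theorems 1–3 of APY under their assumptions and adds a finite-sample bound.

The tools are classical, and we claim only their use to shorten this proof. The midpoint estimate (8) comes from the usual proof of the Hilbert projection theorem, and the comparison proving (6) is standard in empirical risk minimization. Square-root stability of a projection under changes of the convex set, of which (7) is an instance, goes back to Moreau (1977); see also Penot (2005). Lemma 1 is known (Bickel and Freedman, 1981). Our proof of it joins the usual argument for pointwise convergence of quantiles (van der Vaart, 1998, Lemma 21.2) to the Fatou argument of Novinger (1972). All of these steps are proved below.

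Section 2 fixes the setting, Section 3 proves the theorem, and Section 4 compares the argument with the original one. Appendix A contains the lemma on empirical quantiles and a supplementary result on rates, which the theorem does not use.

## 2 The aggregation setup on the real line

Let $\mathcal P_2(\mathbb R)$ be the set of probability measures on $\mathbb R$ with finite second moment, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. If $\mu\in\mathcal P_2(\mathbb R)$ has distribution function $H$, its quantile function $q_\mu(s)=\inf\{x:H(x)\ge s\}$ satisfies

$$
q_\mu(s)\le x\iff s\le H(x),\qquad s\in(0,1),\ x\in\mathbb R. \tag{1}
$$

Thus $q_\mu$ has law $\mu$ under Lebesgue measure, and $\|q_\mu\|^2=\int x^2\,d\mu$.

Fix a target $\mu_0$ and candidate models $\mu_1,\dots,\mu_J$ in $\mathcal P_2(\mathbb R)$, with quantile functions $q_0,\dots,q_J$. Let $\Delta_J=\{\mathbf w\in[0,1]^J:\sum_jw_j=1\}$. As in APY, the problem is formulated through the standard expressions for the Wasserstein distance (Villani, 2003, Theorem 2.18) and for the quantile function of the barycenter $\mu_B(\mathbf w)$ (Agueh and Carlier, 2011):

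$$
\mathcal W_2(\mu,\nu)=\|q_\mu-q_\nu\|,\qquad q_B(\mathbf w)=\sum_{j=1}^Jw_jq_j. \tag{2}
$$

For $0\le j\le J$, let $\mu_{j,n}$ be the empirical measure of the first $n$ terms of an i.i.d. sequence with law $\mu_j$, and let $q_{j,n}$ be its quantile function. The $J+1$ sequences may depend on one another. The empirical barycenter $\mu_{B,n}(\mathbf w)$ has quantile function $q_{B,n}(\mathbf w)=\sum_{j=1}^Jw_jq_{j,n}$. Put

$$
D(\mathbf w)=\|q_B(\mathbf w)-q_0\|,\qquad D_n(\mathbf w)=\|q_{B,n}(\mathbf w)-q_{0,n}\|.
$$

The population and empirical objectives of APY are $F=\frac12D^2$ and $F_n=\frac12D_n^2$. Their calibration problems are therefore equivalent to

$$
\min_{\mathbf w\in\Delta_J}D(\mathbf w),\qquad \min_{\mathbf w\in\Delta_J}D_n(\mathbf w). \tag{3}
$$

Both functions are continuous on a compact set, so their sets of minimizers $\mathbb W_*$ and $\mathbb W_{*,n}$ are nonempty. We write $d=\min_{\Delta_J}D$.

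## 3 Consistency of the barycentric estimator in a Hilbert space setting

The argument rests on two observations. Weights that are optimal for the sample are nearly optimal for the population. Moreover, a nearly optimal barycenter lies close to an optimal one, since otherwise their midpoint would be better than optimal.

### 3.1 Preliminaries on the sampling error

The only property of the $L^2$ norm that we need in this section, beyond its being a norm, is the parallelogram law

$$
\|f-g\|^2=2\|f\|^2+2\|g\|^2-\|f+g\|^2. \tag{4}
$$

The samples enter through the single quantity

$$
\varepsilon_n=\max_{0\le j\le J}\|q_{j,n}-q_j\|.
$$

Since the weights are nonnegative and sum to one, the triangle inequality gives, for every $\mathbf w\in\Delta_J$,

$$
\|q_{B,n}(\mathbf w)-q_B(\mathbf w)\|\le\varepsilon_n,\qquad |D_n(\mathbf w)-D(\mathbf w)|\le2\varepsilon_n. \tag{5}
$$

### 3.2 Stability of the sequence of problems (3)

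The following estimate holds for every realization of the samples.

**Proposition 1.** *For all $n$, all $\mathbf w_n^*\in\mathbb W_{*,n}$ and all $\mathbf w^*\in\mathbb W_*$,*

$$
D(\mathbf w_n^*)\le d+4\varepsilon_n \tag{6}
$$

*and*

$$
\mathcal W_2\big(\mu_{B,n}(\mathbf w_n^*),\mu_B(\mathbf w^*)\big)\le\varepsilon_n+4\sqrt{\varepsilon_n(d+2\varepsilon_n)}. \tag{7}
$$

*Proof.* By (5) and the optimality of $\mathbf w_n^*$,

$$
D(\mathbf w_n^*)\le D_n(\mathbf w_n^*)+2\varepsilon_n\le D_n(\mathbf w^*)+2\varepsilon_n\le d+4\varepsilon_n,
$$

which is (6). For $\mathbf w\in\Delta_J$, apply (4) to $f=q_B(\mathbf w)-q_0$ and $g=q_B(\mathbf w^*)-q_0$. The midpoint of $\mathbf w$ and $\mathbf w^*$ lies in $\Delta_J$, so

$$
\|q_B(\mathbf w)-q_B(\mathbf w^*)\|^2
=2D(\mathbf w)^2+2d^2-4D\Big(\frac{\mathbf w+\mathbf w^*}{2}\Big)^2
\le2\big(D(\mathbf w)^2-d^2\big). \tag{8}
$$

At $\mathbf w=\mathbf w_n^*$, the right side is at most $16\varepsilon_n(d+2\varepsilon_n)$ by (6). Taking square roots and adding the first bound in (5) gives (7). $\square$

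### 3.3 Statistical consistency of the barycenter and the weights

Parts (i), (ii) and (iii) of the next statement are Theorems 3, 2 and 1 of APY, respectively.

**Theorem 1.** *Let $\mu_0,\dots,\mu_J\in\mathcal P_2(\mathbb R)$. On one event of probability one, the following hold for all choices of $\mathbf w_n^*\in\mathbb W_{*,n}$ and $\mathbf w^*\in\mathbb W_*$.*

*(i) $\mathcal W_2\big(\mu_{B,n}(\mathbf w_n^*),\mu_B(\mathbf w^*)\big)\to0$. In particular, $\mu_B(\mathbf w^*)$ does not depend on the choice of $\mathbf w^*$.*

*(ii) All limit points of $\{\mathbf w_n^*\}$ lie in $\mathbb W_*$. If $\mathbb W_*=\{\mathbf w^*\}$, then $\mathbf w_n^*\to\mathbf w^*$.*

*(iii) $F_n$ $\Gamma$-converges to $F$ on $\Delta_J$. That is, for each $\mathbf w\in\Delta_J$, every sequence $\mathbf w_n\to\mathbf w$ in $\Delta_J$ satisfies $\liminf_nF_n(\mathbf w_n)\ge F(\mathbf w)$, and some such sequence satisfies $\limsup_nF_n(\mathbf w_n)\le F(\mathbf w)$.*

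*Proof.* Lemma 1 in Appendix A, applied to each of the $J+1$ samples, shows that $\varepsilon_n\to0$ almost surely. We work on this event.

Part (i) is immediate from (7).

By (6) and the continuity of $D$, any limit point $\widehat{\mathbf w}$ of $\{\mathbf w_n^*\}$ has $D(\widehat{\mathbf w})\le d$, so it lies in $\mathbb W_*$. A sequence in a compact set with only one limit point converges, which completes (ii).

If $\mathbf w_n\to\mathbf w$ in $\Delta_J$, then (5) gives $|D_n(\mathbf w_n)-D(\mathbf w)|\le2\varepsilon_n+|D(\mathbf w_n)-D(\mathbf w)|\to0$. Hence $F_n(\mathbf w_n)\to F(\mathbf w)$ along every such sequence, which proves (iii). $\square$

The sampling scheme was used only to obtain $\varepsilon_n\to0$. The theorem therefore holds for any estimators of $\mu_0,\dots,\mu_J$ that converge almost surely in $\mathcal W_2$. This includes unequal sample sizes, all tending to infinity, and candidate models that are known exactly.

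## 4 Conclusions

The consistency of the calibrated barycenter reduces to the inequalities (5), (6) and (8), together with Lemma 1. Each replaces a stage of the original proof:

- Working with the unsquared distance gives (5) at once, so no Gram matrices or matrix norms appear.
- Inequality (6) replaces the passage through $\Gamma$-convergence, equi-coercivity and convergence of minima.
- Inequality (8) replaces both the kernel description of the optimal weights and the subsequence argument for the barycenters.
- The proof of Lemma 1 needs neither the Glivenko–Cantelli theorem nor the characterization of Wasserstein convergence.

The shorter argument also yields the bound (7), which is valid at every sample size. Its constants depend neither on the number of candidates nor on how close they are to being linearly dependent.

## Appendix A Supplementary material for Section 3

### A.1 Convergence of the empirical quantile functions

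**Lemma 1.** *Let $X_1,X_2,\dots$ be i.i.d. with law $\mu\in\mathcal P_2(\mathbb R)$. Let $q$ and $q_n$ be the quantile functions of $\mu$ and $\frac1n\sum_{i=1}^n\delta_{X_i}$. Then $\|q_n-q\|\to0$ almost surely.*

*Proof.* Let $H$ and $H_n$ be the corresponding distribution functions. By the strong law of large numbers, almost surely

$$
H_n(x)\to H(x)\ \text{ for all }x\in\mathbb Q,\qquad \|q_n\|^2=\frac1n\sum_{i=1}^nX_i^2\to\|q\|^2.
$$

Fix such an outcome, and take $s\in(0,1)$ outside the countable set $H(\mathbb Q)$. For rationals $x<q(s)<y$, (1) and the choice of $s$ give $H(x)<s<H(y)$. For large $n$ we then have $H_n(x)<s<H_n(y)$, and so $x<q_n(s)\le y$. Thus $q_n\to q$ almost everywhere.

Fatou's lemma now gives $\liminf_n\|q_n+q\|^2\ge4\|q\|^2$. By (4),

$$
\limsup_n\|q_n-q\|^2=4\|q\|^2-\liminf_n\|q_n+q\|^2\le0.\qquad\square
$$

### A.2 A supplementary result on rates

This subsection is not needed for Theorem 1. The extended version of APY shows, under an additional curvature condition, that the weights and the barycenter inherit the convergence rate of the empirical measures. Inequality (8) gives this rate with no additional condition, provided the error of the weights is measured by their distance to $\mathbb W_*$.

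We follow a standard perturbation argument (Bonnans and Shapiro, 2000, Proposition 4.32) and use the error bound of Hoffman (1952). It states that if the polyhedron $P=\{\mathbf w\in\mathbb R^J:A\mathbf w\le\mathbf b\}$ is nonempty, then there is a constant $K$ with

$$
\operatorname{dist}_1(\mathbf w,P)\le K\,|(A\mathbf w-\mathbf b)_+|_2\qquad\text{for all }\mathbf w\in\mathbb R^J.
$$

Here $|\cdot|_p$ is the $\ell^p$ norm and $\operatorname{dist}_1$ is the $\ell^1$ distance.

**Proposition 2.** *There is a constant $C$, depending only on $\mu_0,\dots,\mu_J$, such that whenever $\varepsilon_n\le1$, all $\mathbf w_n^*\in\mathbb W_{*,n}$ and $\mathbf w^*\in\mathbb W_*$ satisfy*

$$
\operatorname{dist}_1(\mathbf w_n^*,\mathbb W_*)+\mathcal W_2\big(\mu_{B,n}(\mathbf w_n^*),\mu_B(\mathbf w^*)\big)\le C\varepsilon_n.
$$

*Proof.* By (8), $\mathbb W_*=\{\mathbf w\in\Delta_J:q_B(\mathbf w)=q_B(\mathbf w^*)\}$. In an orthonormal basis of the span of $q_1,\dots,q_J$, this is a finite system of linear constraints, and it does not depend on the choice of $\mathbf w^*$. Put $t=\|q_B(\mathbf w_n^*)-q_B(\mathbf w^*)\|$. Hoffman's bound provides $\mathbf v\in\mathbb W_*$ with $|\mathbf w_n^*-\mathbf v|_1\le Kt$.

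On $\Delta_J$ we have $D(\mathbf w)^2-D_n(\mathbf w)^2=\mathbf w^\top M\mathbf w$, where $M$ is the symmetric matrix

$$
M_{ij}=\langle q_i-q_0,\,q_j-q_0\rangle-\langle q_{i,n}-q_{0,n},\,q_{j,n}-q_{0,n}\rangle.
$$

With $R=\max_j\|q_j-q_0\|$, the Cauchy–Schwarz inequality gives $|M_{ij}|\le4R\varepsilon_n+4\varepsilon_n^2\le4(R+1)\varepsilon_n$. Using (8), then $D_n(\mathbf w_n^*)\le D_n(\mathbf v)$, and finally $|\mathbf w_n^*+\mathbf v|_1=2$, we obtain

$$
t^2\le2\big(D(\mathbf w_n^*)^2-D(\mathbf v)^2\big)
\le2(\mathbf w_n^*-\mathbf v)^\top M(\mathbf w_n^*+\mathbf v)
\le16K(R+1)\,\varepsilon_n\,t.
$$

Hence $t\le16K(R+1)\varepsilon_n$. The two terms in the statement are at most $Kt$ and, by (5), $\varepsilon_n+t$. $\square$
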